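\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RQ}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}
\title{Tensor Neural Network and Its Sharp Rank--Error Relation\\ for High-Dimensional Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the eigenvalue error of a tensor neural network depends on its rank $p$ when the dimension $d$ is large. If the interaction potential has bounded oscillation in each variable, rank $p$ improves the best rank-one Rayleigh quotient by at most $O(\sqrt{d\log p})$, and this order is attained. For pair potentials we find the improvement with its exact constant. Under a nondegeneracy condition, rank $p=d^a$ with $n<a<n+1$ gains $\zeta_n\sigma+o(\sqrt d)$, where $\sigma$ is the residual norm of the best rank-one function and $\zeta_n$ is the largest zero of the Hermite polynomial of degree $n+1$. A general form of this law needs no nondegeneracy and extends to superpolynomial, subexponential ranks. Nothing is assumed about the subnetworks or about cancellation between the terms. For the chain of coupled harmonic oscillators, the best relative error at any subexponential rank tends to $\pi/(2\sqrt2)-1\approx 11\%$.

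\vskip0.3cm {\bf Keywords.} Tensor neural network, CP rank, high-dimensional eigenvalue problem, curse of dimensionality, sharp error estimate.
\vskip0.2cm {\bf AMS subject classifications.} 65N25, 65N15, 41A63, 15A69, 81Q05
\end{abstract}

\section{Introduction}

Neural network methods for high-dimensional partial differential equations usually evaluate their loss by sampling. The tensor neural network (TNN) of Wang, Jin and Xie \cite{WJX} avoids this. It is a sum of $p$ products of one-dimensional subnetworks, that is, a function in the CANDECOMP/PARAFAC (CP) format \cite{BM}. For low-rank potentials its Rayleigh quotient can be computed by Gauss quadrature with work polynomial in $p$ and the dimension $d$. Whether the method escapes the curse of dimensionality therefore depends on how large $p$ has to be. The authors of \cite{WJX} point out that a general relation between rank and error is missing, and they list the choice of $p$ as an open topic. Their eigenvalue tests with large $d$ have solutions of rank one, and their coupled oscillator is tested for $d=4$.

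Upper bounds on tensor ranks are known under mixed smoothness \cite{WJX}, for operators without interaction \cite{DDGS}, and for unfoldings of solutions of structured problems \cite{KU}. Exponential lower bounds are known for exact antisymmetry \cite{WHL} and, in related formats, for approximating a given state in norm \cite{WWLL}. Such bounds do not settle the eigenvalue question, because in high dimension a function can have a small relative eigenvalue error and be almost orthogonal to the eigenfunction. Energies of sums of product states have been studied numerically in \cite{SAP}. Brand\~ao and Harrow \cite{BH} approximate the energy of weakly entangled states by products over blocks of sites. Their bound has exponent $1/6$ and grows with the dimension of the one-site space, which is infinite here. In quantum chemistry it is classical that truncated configuration interaction gains energy only of order $\sqrt d$ \cite{SO}. That calculation uses a fixed orthogonal basis. The terms of a TNN are adaptive and nonorthogonal, and they may cancel to any order.

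The aim of this paper is to find the missing relation. Let $\lambda_p$ be the infimum of the Rayleigh quotient $\RQ$ at rank $p$. We first prove
\[
0\le \lambda_1-\lambda_p\le 4\Big(\log p\sum_{i=1}^dL_i^2\Big)^{1/2},
\]
where $L_i$ is the oscillation of the interaction in the $i$-th variable. For pair potentials we then prove our main result,
\[
\lambda_p=\inf_{\operatorname{rank}\Phi=1}\big\{\RQ(\Phi)-\zeta_n\sigma(\Phi)\big\}+o\big(\sqrt{d(n+1)}\big),
\qquad n=\Big\lfloor\frac{\log p}{\log(d/\log p)}\Big\rfloor,
\]
for subexponential $p$ away from the thresholds $d,d^2,d^3,\dots$. Here $\sigma(\Phi)^2$ is an explicit sum of two-dimensional integrals. The trial functions that attain this value are of configuration interaction type. The main point is that no TNN of the same rank does better.

Several ideas are borrowed. Removing correlations by measuring some of the variables comes from \cite{BH,RT}. The telescoping in Theorem \ref{thm_general} follows Marton's argument \cite{Marton} in its quantum form \cite{DMTL}. The alternative in Lemma \ref{lem_step} is a form of the duality between path information and fringe visibility \cite{Englert}. Random partitions of the variables were used for rank arguments in \cite{Raz}.

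The paper is arranged as follows. Section \ref{sec_reduction} reduces a TNN to rank one and proves the general estimate. Section \ref{sec_pair} studies pair operators on low-rank functions. The rank--error relation is proved in Section \ref{sec_law}. Section \ref{sec_examples} treats two examples, and the last section collects the conclusions.

\section{Reduction of a TNN to rank one}\label{sec_reduction}
\subsection{The eigenvalue problem and notation}
Let $\Omega=\Omega_1\times\cdots\times\Omega_d$ be a product of intervals. With Dirichlet boundary conditions, consider
\begin{equation}\label{def_H}
H=\sum_{i=1}^d h_i+W(x),\qquad h_i=-\partial_i^2+u_i(x_i),
\end{equation}
where each $u_i$ is real, locally bounded and bounded below, and $W$ is real and bounded. Let $\RQ$ be the Rayleigh quotient of $H$, integrated exactly, and let $\lambda=\inf\RQ$. A function has rank at most $p$ if
\begin{equation}\label{def_TNN}
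\Psi(x)=\sum_{j=1}^p\prod_{i=1}^d\phi_{i,j}(x_i),
\end{equation}
with $\phi_{i,j}$ in the form domain of $h_i$. We write $\lambda_p$ for the infimum of $\RQ$ over these functions. Our lower bounds allow complex factors and our trial functions are real, so all results hold over either field. On bounded intervals the subnetworks of \cite{WJX} are dense in $H_0^1$. Hence $\lambda_p$ is the best value a TNN of rank $p$ can reach, and $e_\lambda=(\lambda_p-\lambda)/|\lambda|$ is its best relative error.

For a unit function $\psi$ of the variables in a set $I$, let $[\psi]$ be the orthogonal projection onto $\psi$. If $\omega$ is a density matrix in these variables and $A\subset I$, the marginal $\omega_A$ is the partial trace over $I\setminus A$. With $S(\rho)=-\tr\rho\log\rho$, put
\[
\mathcal S(\omega)=2^{-|I|}\sum_{A\subset I}S(\omega_A),\qquad
\rho_i(\psi)=[\psi]_{\{i\}},\qquad \varepsilon_i(\psi)=1-\tr\rho_i(\psi)^2 .
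\]
The function $\mathcal S$ is concave. If $\psi$ has rank at most $p$, so does every $[\psi]_A$, and thus $0\le\mathcal S([\psi])\le\log p$. Logarithms are natural.

All density matrices below act on the finite-dimensional tensor product of the spaces $\operatorname{span}_j\phi_{i,j}$. We use the following standard facts \cite{OP,Watrous}. Here $D$ is the relative entropy, $K$ is Hermitian, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms:
\begin{gather}
S(\E\rho)-\E S(\rho)=\E D(\rho\|\E\rho),\label{holevo}\\
D(\rho\|\omega)\ge\|\rho^{1/2}-\omega^{1/2}\|_2^2,\qquad
D(\rho\|\omega)\ge\tr\rho K-\log\tr\omega e^K,\label{relent}\\
\|[\psi]-\omega\|_1\le2\sqrt{1-\langle\psi,\omega\psi\rangle}.\label{fvg}
\end{gather}

\subsection{Elimination of one variable}
The first lemma removes a variable without increasing the rank. If that variable is correlated with the others, then $\mathcal S$ decreases by an amount that does not depend on any dimension.

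\begin{lemma}\label{lem_step}
Let $\psi$ be a unit function of rank at most $p$ in the variables $I$, and let $i\in I$. There is a random unit function $\psi'$ of rank at most $p$ in the variables $I\setminus\{i\}$, taking finitely many values, such that
\[
\E[\psi']=[\psi]_{I\setminus\{i\}},\qquad
\E\,\mathcal S([\psi'])\le\mathcal S([\psi])-\tfrac18\varepsilon_i(\psi).
\]
\end{lemma}
\begin{proof}
Complementary marginals of $[\psi]$ have equal entropy, so $\mathcal S([\psi])=\mathcal S([\psi]_{I\setminus\{i\}})$. Take the Schmidt decomposition $\psi=\sum_a e_a(x_i)f_a$, with $e_a$ orthonormal, $f_a$ orthogonal and $\|f_a\|^2=\mu_a>0$. Every linear combination of the $f_a$ is obtained by integrating $\psi$ against a function of $x_i$, and so has rank at most $p$. If there is only one term, take $\psi'=f_1$.

Otherwise, note that the mean of $(\sum_a\pm\mu_a)^2$ over all signs is $\sum_a\mu_a^2$. Hence the indices can be split into two sets $I_0,I_1$ whose masses $\alpha^2,\beta^2$ satisfy
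\[
4\alpha^2\beta^2=1-(\alpha^2-\beta^2)^2\ge\varepsilon_i(\psi).
\]
With independent uniform signs $\xi_a$, define
\[
X=\alpha^{-1}\sum_{a\in I_0}\xi_af_a,\qquad Y=\beta^{-1}\sum_{a\in I_1}\xi_af_a,\qquad \omega=\alpha^2[X]+\beta^2[Y].
\]
Then $X,Y$ are orthonormal and $\E\omega=[\psi]_{I\setminus\{i\}}$. By concavity, $\E\mathcal S(\omega)\le\mathcal S([\psi])$. Given the signs, choose one of the following rules by a fair coin:
\begin{enumerate}
\item $\psi'=X$ with probability $\alpha^2$, and $\psi'=Y$ with probability $\beta^2$;
\item $\psi'=\alpha X+z\beta Y$, with $z$ uniform in $\{\pm1,\pm{\rm i}\}$.
\end{enumerate}
Under either rule $[\psi']$ has mean $\omega$. Let $\delta_1(A)$ and $\delta_2(A)$ be the values of $S(\omega_A)-\E S([\psi']_A)$ under the two rules.

Fix $A\subset I\setminus\{i\}$, with complement $A'$ in that set. Regard $X,Y$ as matrices whose rows correspond to $A$ and whose columns correspond to $A'$. Put $F=\|YX^*\|_1$.

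Up to transposition, the marginals of $[X]$ and $[Y]$ on $A'$ are $|X|^2=X^*X$ and $|Y|^2=Y^*Y$. Also $\tr(|Y||X|)\le\||Y||X|\|_1=F$. By (\ref{holevo}) and (\ref{relent}), with $R=(\alpha^2|X|^2+\beta^2|Y|^2)^{1/2}$,
\[
\delta_1(A')\ge\alpha^2\||X|-R\|_2^2+\beta^2\||Y|-R\|_2^2
\ge\alpha^2\beta^2\||X|-|Y|\|_2^2\ge2\alpha^2\beta^2(1-F).
\]

Under the second rule, the marginal on $A$ is $\rho_z=\omega_A+\alpha\beta(zYX^*+\bar zXY^*)$. Choose a unitary $U$ with $\tr UYX^*=F$, and put $t=\alpha\beta F$ and $K_z=t(\bar zU+zU^*)$. Since $\E z=\E z^2=0$, we have $\E\tr\rho_zK_z=2t^2$. On an eigenvector of $U$ with eigenvalue $e^{{\rm i}\theta}$, the matrix $\E e^{K_z}$ acts as
\[
\cosh\big(t(\cos\theta+\sin\theta)\big)\cosh\big(t(\cos\theta-\sin\theta)\big)\le e^{t^2}.
\]
So (\ref{holevo}), (\ref{relent}) and Jensen's inequality give $\delta_2(A)\ge t^2=\alpha^2\beta^2F^2$.

Adding the two bounds gives $\delta_1(A')+\delta_2(A)\ge\alpha^2\beta^2(1+(1-F)^2)\ge\alpha^2\beta^2$. After averaging over $A$ and the coin, the mean of $\mathcal S([\psi'])$ is at most $\mathcal S(\omega)-\alpha^2\beta^2/2$. Averaging over the signs finishes the proof.
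\end{proof}

\subsection{An estimate for general potentials}
Let $\Psi$ be a unit function of rank at most $p$, and fix an order $i_1,\dots,i_d$ of the variables. Put $\psi_0=\Psi$, and obtain $\psi_k$ from $\psi_{k-1}$ by Lemma \ref{lem_step} with $i=i_k$. At the same step, independently given the past, draw a unit function $\varphi_k$ from an eigenbasis of $\rho_{i_k}(\psi_{k-1})$, with the eigenvalues as probabilities. Then
\[
\Psi_k=\varphi_1(x_{i_1})\cdots\varphi_k(x_{i_k})\,\psi_k
\]
is a unit function on $\Omega$ of rank at most $p$, and $\Psi_d$ has rank one. We call this the \emph{elimination process}. With $\epsilon_k=\varepsilon_{i_k}(\psi_{k-1})$, Lemma \ref{lem_step} gives
\begin{equation}\label{budget}
\sum_{k=1}^d\E\,\epsilon_k\le8\log p .
\end{equation}

\begin{theorem}\label{thm_general}
Suppose that for each $i$ there is a function $W_i$, independent of $x_i$, with $\|W-W_i\|_\infty\le L_i/2$. Then the elimination process satisfies
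\begin{equation}\label{drift}
|\E\RQ(\Psi_k)-\RQ(\Psi)|\le4\Big(\log p\sum_{l\le k}L_{i_l}^2\Big)^{1/2}.
\end{equation}
In particular, for all $d$ and $p$,
\begin{equation}\label{general}
\lambda_p\ge\lambda_1-4\Big(\log p\sum_{i=1}^dL_i^2\Big)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
Condition on the first $l-1$ steps. Let $\rho$ and $\rho'$ be the marginals of $[\psi_{l-1}]$ on $i_l$ and on its other variables. The difference between $[\Psi_{l-1}]$ and the conditional mean of $[\Psi_l]$ is
\[
Z=[\varphi_1\cdots\varphi_{l-1}]\otimes\big([\psi_{l-1}]-\rho\otimes\rho'\big).
\]
All one-variable marginals of $Z$ vanish, and so does its partial trace over $i_l$. Therefore $\tr HZ=\tr(W-W_{i_l})Z$. If $\mu_a$ are the eigenvalues of $\rho$, then (\ref{fvg}) gives
\[
\|Z\|_1\le2\Big(1-\sum_a\mu_a^3\Big)^{1/2}\le2\sqrt{2\epsilon_l}.
\]
Thus $|\tr HZ|\le L_{i_l}\sqrt{2\epsilon_l}$. Summing and using the Cauchy--Schwarz inequality with (\ref{budget}) proves (\ref{drift}). Since $\RQ(\Psi_d)\ge\lambda_1$, estimate (\ref{general}) follows.
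\end{proof}

\section{Pair operators on low-rank functions}\label{sec_pair}
This section supplies the estimates that identify the exact constant. Let $d\to\infty$, and let $p=p(d)\ge2$ be in one of two regimes, where $\ell=\log(d/\log p)$:
\begin{itemize}
\item[(A)] $p=d^{a+o(1)}$, where $a\ge0$ is fixed and is not a positive integer. Put $n=\lfloor a\rfloor$.
\item[(B)] $\log p/\log d\to\infty$ and $\log p=o(d)$. Put $n=\lfloor\log p/\ell\rfloor$, so that $n\to\infty$.
\end{itemize}
We write $G=\sqrt{d(n+1)}$. In both regimes $\ell\to\infty$, and $n+1\le3\log p=3de^{-\ell}$ for large $d$. For large $d$ and every fixed $c$ we then have
\begin{equation}\label{scales}
\log p\le(n+1)\ell,\qquad (n+1)\ell^c=o(G),\qquad G=o(d).
\end{equation}
Let $T_n$ be the symmetric tridiagonal matrix of order $n+1$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt n$. Its spectrum is symmetric about zero. Its largest eigenvalue $\zeta_n$ is the largest zero of the Hermite polynomial of degree $n+1$ for the weight $e^{-x^2/2}$ \cite{Szego}. We have
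\[
\zeta_0=0,\qquad\zeta_1=1,\qquad\zeta_2=\sqrt3,\qquad \zeta_n\le2\sqrt n,\qquad\zeta_n/\sqrt n\to2 .
\]

Fix a product $\Phi=\prod_i\phi_i$ of unit functions. Let $P_i=[\phi_i]$ act on the $i$-th variable, and put $Q_i=1-P_i$ and $N=\sum_iQ_i$. Let $\mathcal F_M$ be the spectral subspace $\{N\le M\}$. We write $\langle X\rangle_\chi=\langle\chi,X\chi\rangle$.

Suppose that for each pair $e=\{i,j\}$ we are given $r_e\in\phi_i^\perp\otimes\phi_j^\perp$, with
\[
\max_i\sum_{e\ni i}\|r_e\|\le\Lambda .
\]
Let $B_e$ be the map $f\mapsto\langle r_e,f\rangle\phi_i\phi_j$, acting on the variables $x_i,x_j$. Define the \emph{pair operator} and its size by
\[
B=\sum_eB_e,\qquad\sigma^2=\sum_e\|r_e\|^2\le\Lambda^2d .
\]
The $B_e$ commute, $B_eB_f=0$ if $e\cap f\ne\emptyset$, and $B$ lowers $N$ by two. In this section $\Lambda$ is fixed, and all error terms are uniform in the other data.

\begin{lemma}\label{lem_ccr}
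The following statements hold.
\begin{itemize}
\item[(i)] $\|B\chi\|^2\le\Lambda^2d\,\langle N\rangle_\chi$ for every $\chi$.
\item[(ii)] $-4\Lambda^2N\le BB^*-B^*B-\sigma^2\le4\Lambda^2N$.
\item[(iii)] Let $\chi\in\mathcal F_M$, $m\ge1$ and $s^2\ge\sigma^2+4\Lambda^2M$. If $\|B^m\chi\|^2\le m!\,s^{2m}\|\chi\|^2$, then $\|B\chi\|^2\le ms^2\|\chi\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Statement (i) follows from $\|B\chi\|\le\Lambda\sum_i\|Q_i\chi\|$.

For (ii), only intersecting pairs contribute. For $e=\{i,j\}$ we have $B_eB_e^*=\|r_e\|^2P_iP_j$ and $0\le B_e^*B_e\le\|r_e\|^2Q_i$. Since $1-P_iP_j\le Q_i+Q_j$, the diagonal terms differ from $\sigma^2$ by at most $2\Lambda^2N$. For $e=\{i,j\}$ and $f=\{i,l\}$ with $j\ne l$, both $B_eB_f^*$ and $B_f^*B_e$ have the form $Q_lXQ_j$ with $\|X\|\le\|r_e\|\|r_f\|$. The quadratic form of all these terms is at most
\[
2\sum_{i,j,l}\|r_{ij}\|\|r_{il}\|\|Q_j\chi\|\|Q_l\chi\|\le2\Lambda^2\langle N\rangle_\chi
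\]
in modulus, because the symmetric matrix $(\|r_{ij}\|)$ has norm at most $\Lambda$.

For (iii), put $\chi_j=B^j\chi\in\mathcal F_M$ and $t_j=\|\chi_{j+1}\|^2/\|\chi_j\|^2$. As long as $\chi_{j+1}\neq0$, the inequality $\|\chi_{j+1}\|^2\le\|\chi_j\|\|B^*\chi_{j+1}\|$ and (ii) give $t_j\le t_{j+1}+s^2$. If $t_0>ms^2$, then $t_j>(m-j)s^2$ for all $j<m$. Multiplying these inequalities contradicts the hypothesis.
\end{proof}

By (ii), $B/\sigma$ behaves like the lowering operator of one harmonic oscillator when $N\ll\sigma^2$. The next theorem shows that, for our purpose, rank $p$ confines this oscillator to its levels $0,\dots,n$.

\begin{theorem}\label{thm_pair}
In regime (A) or (B), every unit function $\psi$ of rank at most $p$ satisfies
\begin{equation}\label{pairbound}
|\langle B+B^*\rangle_\psi|\le\zeta_n\sigma+o(G)+3\Lambda G\,\frac{\langle N\rangle_\psi}{(n+1)\ell^4}.
\end{equation}
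\end{theorem}
\begin{proof}
\emph{Step 1: truncation.} Let $M=\lceil(n+1)\ell^8\rceil=o(d)$, and let $\chi$ be the projection of $\psi$ onto $\mathcal F_M$. Then $\langle B\rangle_\psi-\langle B\rangle_\chi=\langle\psi,B(\psi-\chi)\rangle$, and $B(\psi-\chi)$ lies in $\{N\ge M-1\}$. By Lemma \ref{lem_ccr}(i), this difference has modulus at most $\Lambda\sqrt{d/(M-1)}\,\langle N\rangle_\psi$. Twice this is bounded by the last term of (\ref{pairbound}). It remains to estimate $\langle B+B^*\rangle_\chi$.

\emph{Step 2: powers of $B$.} We claim that for every $m\ge1$,
\begin{equation}\label{powers}
\|B^m\chi\|^2\le p(M+1)(2\Lambda M)^{2m}\|\chi\|^2 .
\end{equation}
For a set $A$ of variables, let $B_A$ be the sum of those $B_e$ for which $e$ has exactly one element in $A$. The nonzero terms of $B^m$ involve $m$ disjoint pairs. A uniformly random $A$ splits all of them with probability $2^{-m}$. Hence
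\begin{equation}\label{randomcut}
B^m=2^m\,\E_A B_A^m .
\end{equation}
Let $\|\cdot\|_{1,A}$ be the trace norm of a function regarded as a matrix across $A$ and $A^c$. Write $N=N_A+N_{A^c}$. The projection onto $\mathcal F_M$ is $\sum_{k=0}^M\mathbf 1_{N_A=k}\otimes\mathbf 1_{N_{A^c}\le M-k}$. So the matrix of $\chi$ has rank at most $p(M+1)$, and $\|\chi\|_{1,A}\le\sqrt{p(M+1)}\,\|\chi\|$.

Let $f,g$ be unit functions of the variables $A,A^c$ with $N_A\le M$ and $N_{A^c}\le M$, respectively. For $i\in A$ and $j\notin A$, the Schmidt decomposition of $r_{ij}$ and the Cauchy--Schwarz inequality give
\[
\|B_{ij}(f\otimes g)\|_{1,A}\le\|r_{ij}\|\,\|Q_if\|\,\|Q_jg\| .
\]
Summing gives $\|B_A(f\otimes g)\|_{1,A}\le\Lambda M$. The Schmidt vectors of every element of $\mathcal F_M$ are of this kind, and $B_A$ preserves $\mathcal F_M$. Therefore $\|B_A^m\chi\|\le(\Lambda M)^m\|\chi\|_{1,A}$. With (\ref{randomcut}) this proves (\ref{powers}).

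\emph{Step 3: regime (B).} Fix $\eta\in(0,1)$. Put $m=\lceil(1+\eta)n\rceil$ and $s^2=\sigma^2+\eta d$. Since $m!\ge(m/e)^m$ and $d/n\ge e^\ell$,
\[
\log\frac{m!\,s^{2m}}{(2\Lambda M)^{2m}}\ge m\big(\ell-O(\log\ell)\big),
\qquad\text{while}\qquad \log\big(p(M+1)\big)\le(1+o(1))n\ell .
\]
So Lemma \ref{lem_ccr}(iii) applies for large $d$, and $|\langle B+B^*\rangle_\chi|\le2s\sqrt m$. As $\eta$ is arbitrary and $\zeta_n\sim2\sqrt n$, we obtain the bound $\zeta_n\sigma+o(G)$.

\emph{Step 4: regime (A).} Now $M=d^{o(1)}$, and (\ref{powers}) gives $\|B^{n+1}\chi\|^2\le d^{a+o(1)}\|\chi\|^2$ with $a<n+1$. Fix $\eta>0$. If $\sigma^2\le\eta d$, Lemma \ref{lem_ccr}(iii) with $m=n+1$ and $s^2=2\eta d$ gives $|\langle B+B^*\rangle_\chi|\le2\sqrt{2\eta}\,G$ for large $d$.

If $\sigma^2>\eta d$, put $b=B/\sigma$. Then $\|b^{n+1}\chi\|\le d^{-c}$ for some $c>0$. On $\mathcal F_{2M}$, Lemma \ref{lem_ccr} shows that $b$ and $b^*$ have norm at most $d^{o(1)}$, and that $bb^*-b^*b-1$ has norm at most $d^{-1+o(1)}$.

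We compare $b$ with the exact lowering operator $\mathsf a$, given on an orthonormal basis by $\mathsf ae_j=\sqrt j\,e_{j-1}$. The compression of $\mathsf a+\mathsf a^*$ to $E=\operatorname{span}\{e_0,\dots,e_n\}$ is $T_n$. Let $q$ be a polynomial with $q(0)=1$ and $q(1)=\dots=q(n)=0$. For $j,k\le n$, the operators $\mathsf a^{*j}q(\mathsf a^*\mathsf a)\mathsf a^k$ restrict to nonzero multiples of the matrix units on $E$. Hence there are polynomials $R_\pm$ in $\mathsf a,\mathsf a^*$ that act on $E$ as $(\zeta_n\pm T_n)^{1/2}$. Using only the relation $\mathsf a\mathsf a^*-\mathsf a^*\mathsf a=1$, we can write
\begin{equation}\label{sos}
\zeta_n\pm(\mathsf a+\mathsf a^*)-R_\pm^*R_\pm=\sum_{j,k}z_{jk}\,\mathsf a^{*j}\mathsf a^k
\end{equation}
with a finite sum. The left side has zero compression to $E$. The $(j,k)$ entry of the right side is a nonzero multiple of $z_{jk}$ plus a combination of $z_{j-t,k-t}$ with $t\ge1$. By induction, $z_{jk}=0$ whenever $j,k\le n$.

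Substitute $b$ for $\mathsf a$ in (\ref{sos}) and take the quadratic form at $\chi$. These polynomials do not depend on $d$, so all vectors that occur lie in $\mathcal F_{2M}$, and the identity holds up to $d^{-1+o(1)}$. Each term on the right contains $\langle b^j\chi,b^k\chi\rangle$ with $\max(j,k)\ge n+1$, which is at most $d^{-c+o(1)}$ in modulus. The term $R_\pm^*R_\pm$ remains nonnegative. Therefore $|\langle b+b^*\rangle_\chi|\le\zeta_n+o(1)$. Since $\eta$ is arbitrary, (\ref{pairbound}) follows.
\end{proof}

The constant $\zeta_n$ is attained in a Krylov space.

\begin{lemma}\label{lem_trial}
In regime (A) or (B), suppose that $\sum_e\operatorname{rank}r_e\le Kd$ with a fixed integer $K$. For large $d$ there is a unit function $\Psi\in\operatorname{span}\{B^{*j}\Phi:0\le j\le n\}$ of rank at most $p$ with
\[
\langle B+B^*\rangle_\Psi\le-\zeta_n\sigma+o(G).
\]
Its factors are real if $\Phi$ and the $r_e$ are real.
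\end{lemma}
\begin{proof}
If $n=0$ or $\sigma^2\le8\Lambda^2n$, take $\Psi=\Phi$. Otherwise put $s^2=\sigma^2-8\Lambda^2n>0$. Let $q=n$ in regime (A) and $q=\lfloor(1-\ell^{-1/2})n\rfloor$ in regime (B).

The vectors $v_j=B^{*j}\Phi$ satisfy $Nv_j=2jv_j$, so they are orthogonal. Put $t_j=\|v_j\|^2/\|v_{j-1}\|^2$, so that $t_1=\sigma^2$. From $\|v_j\|^2\le\|v_{j-1}\|\|Bv_j\|$ and Lemma \ref{lem_ccr}(ii) we get $t_{j+1}\ge t_j+s^2$ for $j\le n$. The compression of $B+B^*$ to $\operatorname{span}\{v_0,\dots,v_q\}$ is thus tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{t_j}\ge s\sqrt j$. Its spectrum is symmetric, and its largest eigenvalue is monotone in these entries. So its smallest eigenvalue is at most $-s\zeta_q=-\zeta_n\sigma+o(G)$. Let $\Psi$ be a corresponding unit eigenvector.

By the Schmidt decompositions of the $r_e$, the operator $B^*$ is a sum of at most $Kd$ commuting tensor product operators, each with square zero. Hence
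\[
\operatorname{rank}\Psi\le\sum_{j\le q}\binom{Kd}{j}\le(eKd/q)^q .
\]
In regime (A) this is $O(d^n)$, and $a>n$. In regime (B) its logarithm is $q(\ell+O(\log\ell))\le n\ell\le\log p$. In both cases the rank is at most $p$ for large $d$.
\end{proof}

\section{The rank--error relation for pair potentials}\label{sec_law}
We now take $\Omega=(0,1)^d$ and assume, with $J$ independent of $d$, that
\begin{equation}\label{class}
W=\sum_{i<j}w_{ij}(x_i,x_j),\qquad \|u_i\|_\infty\le J,\qquad\sum_{j\ne i}\|w_{ij}\|_{W^{1,\infty}}\le J\quad\text{for all } i.
\end{equation}
Here $w_{ij}$ and $w_{ji}$ denote the same term. The interaction graph is arbitrary, and no translation invariance is assumed. Other intervals of fixed length are covered by scaling.

For a product $\Phi=\prod_i\phi_i$ of unit functions, let $\mathsf A_i$ integrate the variable $x_i$ against $|\phi_i|^2$. Define
\[
g_{ij}=(1-\mathsf A_i)(1-\mathsf A_j)w_{ij},\qquad r_{ij}=g_{ij}\phi_i\phi_j,\qquad
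\sigma(\Phi)^2=\sum_{i<j}\|r_{ij}\|^2 .
\]
Then $r_{ij}\in\phi_i^\perp\otimes\phi_j^\perp$, and these functions define a pair operator $B$ with $\Lambda=4J$. We can write
\begin{equation}\label{split}
H=\sum_i\hat h_i+\sum_{i<j}g_{ij},\qquad\hat h_i=-\partial_i^2+\hat u_i(x_i),\qquad\|\hat u_i\|_\infty\le3J .
\end{equation}
Since $g_{ij}=B_{ij}+B_{ij}^*+(1-P_iP_j)g_{ij}(1-P_iP_j)$, we have
\begin{equation}\label{remainder}
-\Lambda N\le\sum_{i<j}g_{ij}-B-B^*\le\Lambda N .
\end{equation}

To apply Theorem \ref{thm_pair} we need $\langle N\rangle$ to be small. This is achieved by eliminating a small fraction of the variables.

\begin{lemma}\label{lem_partial}
In regime (A) or (B), run the elimination process for a unit function of rank at most $p$ in a uniformly random order. There is a deterministic $k$ with $k\log p\le G^2/\ell$ for which the following holds. If $\phi_i$ is a leading unit eigenfunction of $\rho_i(\Psi_k)$, and $N$ is defined by $\Phi=\prod_i\phi_i$, then
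\[
\E\langle N\rangle_{\Psi_k}\le8(n+1)\ell^3 .
\]
\end{lemma}
\begin{proof}
The largest eigenvalue of a density matrix $\rho$ is at least $\tr\rho^2$. Hence $\langle N\rangle_{\Psi_k}\le\sum_i\varepsilon_i(\Psi_k)$, and the eliminated variables contribute zero. The next variable is uniform among the remaining ones, so $\E\langle N\rangle_{\Psi_k}\le d\,\E\epsilon_{k+1}$. By (\ref{budget}), some $0\le k\le d/\ell^2$ has $\E\epsilon_{k+1}\le8\ell^2(\log p)/d$. Now use (\ref{scales}).
\end{proof}

\begin{theorem}\label{thm_law}
Assume (\ref{class}), and let $p$ be in regime (A) or (B). Then
\begin{equation}\label{law}
\lambda_p=\inf_\Phi\big\{\RQ(\Phi)-\zeta_n\sigma(\Phi)\big\}+o\big(\sqrt{d(n+1)}\big),
\end{equation}
where $\Phi$ ranges over unit functions of rank one. The error term is uniform over all potentials satisfying (\ref{class}).
\end{theorem}
\begin{proof}
Denote the infimum by $\mathcal M$. Replacing $\phi_i$ by $|\phi_i|$ preserves $\sigma$ and does not increase $\RQ$. So $\mathcal M$ is the same for real and complex factors.

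\emph{Lower bound.} Let $\Psi$ be a unit function of rank at most $p$. Take $\psi=\Psi_k$ and $\Phi$ from Lemma \ref{lem_partial}. By (\ref{drift}) with $L_i=2J$,
\begin{equation}\label{smallcost}
\RQ(\Psi)=\E\RQ(\psi)+o(G).
\end{equation}
Fix a realization, and put $\nu=\langle N\rangle_\psi$ and $\Gamma=\bigotimes_i\rho_i(\psi)$. The matrices $\Gamma$ and $[\psi]$ have the same one-variable marginals. Also $\tr B\Gamma=0$, because $\Gamma$ commutes with $N$. By (\ref{split}) and (\ref{remainder}),
\[
\RQ(\psi)\ge\tr H\Gamma+\langle B+B^*\rangle_\psi-2\Lambda\nu .
\]
Now $\Gamma$ is the mean of $[\Phi']$, where the factors of $\Phi'$ are drawn independently from eigenbases of the $\rho_i(\psi)$ containing $\phi_i$. On average, $\nu$ of these factors differ from those of $\Phi$. Changing one factor changes $\sigma^2$ by at most $\Lambda^2$. So the mean of $\sigma(\Phi')$ is at least $\sigma(\Phi)-\Lambda\sqrt\nu$, and
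\[
\tr H\Gamma\ge\mathcal M+\zeta_n\sigma(\Phi)-\zeta_n\Lambda\sqrt\nu .
\]
Together with Theorem \ref{thm_pair}, this gives
\[
\RQ(\psi)\ge\mathcal M-o(G)-\frac{3\Lambda G\nu}{(n+1)\ell^4}-2\Lambda\nu-\zeta_n\Lambda\sqrt\nu .
\]
The last three terms have mean $o(G)$ by Lemma \ref{lem_partial} and (\ref{scales}). With (\ref{smallcost}) we obtain $\lambda_p\ge\mathcal M-o(G)$.

\emph{Upper bound.} Below, $C$ depends only on $J$. Choose a real $\Phi$ with $\RQ(\Phi)-\zeta_n\sigma(\Phi)\le\mathcal M+1$. Since $\mathcal M\le\lambda_1\le Cd$, we have $\sum_i\|\phi_i'\|^2\le Cd$. Hence $\sum_e\|\nabla r_e\|^2\le Cd$ by (\ref{class}).

Fix an integer $K\ge1$. The $j$-th eigenvalue of the form $\int|f'|^2$ on $H_0^1\cap\phi_i^\perp$ lies between $\pi^2j^2$ and $\pi^2(j+1)^2$. Let $E_i$ be the span of its first $K$ eigenfunctions. Let $\tilde r_{ij}$ be the orthogonal projection of $r_{ij}$ onto $E_i\otimes E_j$ if $\|r_{ij}\|\ge1/K$, and zero otherwise. Then
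\begin{equation}\label{compress}
\sum_e\operatorname{rank}\tilde r_e\le K^2\Lambda d,\qquad
\sum_e\|r_e-\tilde r_e\|^2\le\frac{Cd}{K^2}+\frac{\Lambda d}{K}\le\frac{C d}{K}.
\end{equation}
Let $\tilde B$ be the pair operator of $(\tilde r_e)$, and take $\Psi$ from Lemma \ref{lem_trial} for $\tilde B$. The pair operator $B'=B-\tilde B$ satisfies $(B')^{n+1}\Psi=0$, since $\Psi\in\mathcal F_{2n}$. By Lemma \ref{lem_ccr}(iii) and (\ref{compress}), $\|B'\Psi\|\le CG/\sqrt K+o(G)$. The size of $\tilde B$ is at least $\sigma(\Phi)-C\sqrt{d/K}$. Therefore
\[
\langle B+B^*\rangle_\Psi\le-\zeta_n\sigma(\Phi)+CG/\sqrt K+o(G).
\]
Only even values of $N$ occur in $\Psi$. Thus $P_i\Psi$ and $Q_i\Psi$ have opposite parities of $N-Q_i$, and the form of $\hat h_i$ has no cross term between them. In the $i$-th variable, $Q_i\Psi$ lies in $E_i$. It follows that
\[
\sum_i\langle\hat h_i\rangle_\Psi\le\RQ(\Phi)+\big(\pi^2(K+1)^2+6J\big)\langle N\rangle_\Psi=\RQ(\Phi)+o(G).
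\]
By (\ref{split}) and (\ref{remainder}), $\lambda_p\le\RQ(\Psi)\le\mathcal M+CG/\sqrt K+o(G)$. As $K$ is arbitrary, (\ref{law}) is proved.
\end{proof}

A rank-one minimizer $\Phi_*=\prod_i\phi_{*,i}$ of $\RQ$ exists by compactness. For the splitting (\ref{split}) at $\Phi_*$, each unit factor $\phi_{*,i}$ is the ground state of $\hat h_i$. Hence $(H-\lambda_1)\Phi_*=\sum_{i<j}g_{ij}\Phi_*$, and these terms are orthogonal. So
\[
\sigma_*:=\sigma(\Phi_*)=\|(H-\lambda_1)\Phi_*\|
\]
is the residual norm of the best rank-one TNN. For another product $\Phi$, put $t_i=\||\phi_i|^2-|\phi_{*,i}|^2\|_{L^1}$. We call $\Phi_*$ \emph{nondegenerate} if $\RQ(\Phi)-\lambda_1\ge\kappa\sum_it_i^2$ for all $\Phi$, with $\kappa>0$ independent of $d$.

\begin{corollary}\label{cor_residual}
Assume (\ref{class}).
\begin{itemize}
\item[(i)] If $\Phi_*$ is nondegenerate, then $\lambda_p=\lambda_1-\zeta_n\sigma_*+o(G)$ in regimes (A) and (B). Nondegeneracy holds whenever $J\le3$.
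\item[(ii)] If $\sigma_*^2\ge cd$ with a fixed $c>0$, then there is $c'>0$ such that $\lambda_p-\lambda\ge c'd$ for all $p\le e^{c'd}$ and all large $d$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) In (\ref{law}) it suffices to consider $\Phi$ with $\RQ(\Phi)-\lambda_1\le\zeta_n\sigma(\Phi)=o(d)$. For these, $\sum_it_i=o(d)$. The definition of $\sigma$ gives $|\sigma(\Phi)^2-\sigma_*^2|\le C\sum_it_i$. Hence $\sigma(\Phi)=\sigma_*+o(\sqrt d)$, which proves the formula.

The spectral gap of $\hat h_i$ is at least $3\pi^2-6J$, and $1-|\langle\phi_i,\phi_{*,i}\rangle|^2\ge t_i^2/4$. Also $|\langle g_{ij}\rangle_\Phi|\le\|w_{ij}\|_\infty t_it_j$. So one may take $\kappa=(3\pi^2-8J)/4$, which is positive for $J\le3$.

(ii) Taking $\Phi=\Phi_*$ in (\ref{law}) gives $\lambda_1-\lambda\ge(2\sqrt c-o(1))\sqrt{dn}$ for every sequence in regime (B). In that regime $n/d$ can tend to zero arbitrarily slowly. Hence $\liminf(\lambda_1-\lambda)/d>0$. Now apply (\ref{general}) with $L_i=2J$.
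\end{proof}

\begin{remark}
In the setting of Corollary \ref{cor_residual}(i), the gain is a staircase in $\log p/\log d$. Up to $o(\sqrt d)$, it is $0$ for $p\le d^{0.99}$, it is $\sigma_*$ for $d^{1.01}\le p\le d^{1.99}$, and it is $\sqrt3\,\sigma_*$ for $d^{2.01}\le p\le d^{2.99}$. One rank-one computation determines all the steps.
\end{remark}

\section{Examples}\label{sec_examples}
The first example is the coupled oscillator of \cite{WJX}, for which every constant is explicit. The second shows that the order in Theorem \ref{thm_general} is optimal.

\subsection{The chain of coupled harmonic oscillators}
On $\mathbb R^d$, with $d\ge2$, let
\[
H=-\Delta+\sum_{i=1}^dx_i^2-\sum_{i=1}^{d-1}x_ix_{i+1}.
\]
The factors in (\ref{def_TNN}) now satisfy $\phi,\phi',x\phi\in L^2(\mathbb R)$. This includes functions that vanish outside a truncated box, so the lower bounds below apply to such truncations too. The smallest eigenvalue is
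\[
\lambda=\sqrt2\sum_{i=1}^d\sin\frac{i\pi}{2(d+1)}=\frac{2\sqrt2}{\pi}d+O(1),\qquad\lambda\le\frac{2\sqrt2}{\pi}(d+1).
\]
The interaction is unbounded, so we treat it one bond at a time. Let $h_{ij}=\frac12(-\partial_i^2-\partial_j^2+(x_i-x_j)^2)\ge0$. The two remaining terms $\frac12(-\partial_i^2+x_i^2)$, $i=1,d$, are each at least $1/2$. Therefore
\begin{equation}\label{bonds}
H\ge1+\sum_{i<d}h_{i,i+1}.
\end{equation}
The first part of the next proof is a simple case of an argument in \cite{GWKWC}.

\begin{lemma}\label{lem_bond}
Let $\psi$ be a unit function of finite rank, and let $\rho=[\psi]_{\{i,j\}}$. Let $\phi_i,\phi_j$ be leading unit eigenfunctions of $\rho_i(\psi),\rho_j(\psi)$. Put $q_i=\langle Q_i\rangle_\psi$, $q_j=\langle Q_j\rangle_\psi$ and $\tau_{ij}=Q_iQ_j\rho(\phi_i\phi_j)$. Then
\[
\langle h_{ij}\rangle_\psi\ge1-\sqrt{\varepsilon_i(\psi)},\qquad
\langle h_{ij}\rangle_\psi\ge1-\|\tau_{ij}\|-3(q_i+q_j).
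\]
\end{lemma}
\begin{proof}
We first show that a function $\chi(x_i,x_j)$ of finite rank, at distance $\delta$ from the functions of rank one, satisfies
\begin{equation}\label{purebond}
\langle h_{ij}\rangle_\chi\ge\|\chi\|^2-\delta\|\chi\| .
\end{equation}
Assume $\|\chi\|=1$, with Schmidt coefficients $c_0\ge c_1\ge\cdots$. Then $\delta^2=1-c_0^2\ge c_1^2$. With $\mathsf a_i=(x_i+\partial_i)/\sqrt2$ we have $h_{ij}=1+\mathsf a_i^*\mathsf a_i+\mathsf a_j^*\mathsf a_j-x_ix_j$, and so
\[
\langle h_{ij}\rangle_\chi\ge1+\tfrac12\langle\mathsf a_i^*\mathsf a_i+\mathsf a_j^*\mathsf a_j\rangle_\chi-|\langle\mathsf a_i\mathsf a_j\rangle_\chi| .
\]
Put $R_k=\rho_k(\chi)^{1/2}$. Expanding in the Schmidt bases gives $|\langle\mathsf a_i\mathsf a_j\rangle_\chi|\le\frac12\sum_{k=i,j}\tr R_k\mathsf a_kR_k\mathsf a_k^*$. For either $k$, dropping the index,
\[
\langle\mathsf a^*\mathsf a\rangle_\chi-\tr R\mathsf aR\mathsf a^*=\tfrac12\big(\|\mathsf a^*R-R\mathsf a^*\|_2^2-1\big).
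\]
Let $u$ be a leading unit eigenfunction of $R$. The part of $\mathsf a^*u$ orthogonal to $u$ has squared norm $1+\|\mathsf au\|^2-|\langle u,\mathsf au\rangle|^2\ge1$. Hence
\[
\|\mathsf a^*R-R\mathsf a^*\|_2^2\ge\|(c_0-R)\mathsf a^*u\|^2\ge(c_0-c_1)^2\ge1-2\delta .
\]
The last step uses $(c_0-\delta)^2=1-2c_0\delta$ if $\delta\le c_0$, and is trivial otherwise. This proves (\ref{purebond}).

Apply (\ref{purebond}) to the eigenfunctions $\chi$ of $\rho$, using $\delta\le\|Q_i\chi\|$. Averaging gives the lower bound $1-\sqrt{q_i}$. Since $q_i\le\varepsilon_i(\psi)$, the first claim follows.

For the second claim, take $\chi=\rho(\phi_i\phi_j)$. Then $\rho\ge\rho^2\ge\chi\chi^*$ and $1-q_i-q_j\le\|\chi\|\le1$. For a unit function $f\perp\phi_i$,
\[
0=\langle f,\rho_i(\psi)\phi_i\rangle=\langle f\phi_j,\chi\rangle+\tr\rho\big(\phi_if^*\otimes Q_j\big).
\]
The last term has modulus at most $q_j$, so $\|Q_iP_j\chi\|\le q_j$. Likewise $\|P_iQ_j\chi\|\le q_i$. Thus $\delta\le\|\tau_{ij}\|+q_i+q_j$, and the claim follows from $h_{ij}\ge0$ and (\ref{purebond}).
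\end{proof}

\begin{theorem}\label{thm_chain}
For the oscillator chain and all $d\ge2$, $p\ge1$,
\begin{equation}\label{chain1}
d-\sqrt{8d\log p}\le\lambda_p\le\lambda_1=d .
\end{equation}
In particular, $e_\lambda\to\pi/(2\sqrt2)-1=0.1107\ldots$ whenever $\log p=o(d)$. In regimes (A) and (B),
\begin{equation}\label{chain2}
\lambda_p=d-\tfrac12\zeta_n\sqrt d+o\big(\sqrt{d(n+1)}\big).
\end{equation}
In regime (B) this reads $d-\lambda_p\sim\sqrt{d\log p/\log(d/\log p)}$.
\end{theorem}
\begin{proof}
The Gaussian $\Phi_0=\pi^{-d/4}e^{-|x|^2/2}$ has $\RQ(\Phi_0)=d$. Let $\Psi$ be a unit function of rank at most $p$. For any fixed order, the elimination process preserves the mean of each two-variable marginal until one of its variables is eliminated. Use the order $1,\dots,d$. Lemma \ref{lem_bond} applied to $\psi_{i-1}$ gives $\langle h_{i,i+1}\rangle_\Psi\ge1-\E\sqrt{\epsilon_i}$. Now (\ref{chain1}) follows from (\ref{bonds}) and (\ref{budget}).

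For the lower bound in (\ref{chain2}), use the random order and the number $k$ of Lemma \ref{lem_partial}. For a bond touched in the first $k$ steps, apply the first estimate of Lemma \ref{lem_bond} just before its first variable is eliminated. Each step touches at most two bonds, so the total mean loss is at most $2\sqrt{8k\log p}=o(G)$. For the other bonds apply the second estimate to $\Psi_k$. This gives
\[
\RQ(\Psi)\ge d-\E\sum_e\|\tau_e\|-6\,\E\langle N\rangle_{\Psi_k}-o(G).
\]
Put $r_e=\tau_e/\|\tau_e\|$ on those remaining bonds with $\tau_e\ne0$, and $r_e=0$ otherwise. The resulting pair operator has $\Lambda=2$ and $\sigma\le\sqrt d$, and $\sum_e\|\tau_e\|=\frac12\langle B+B^*\rangle_{\Psi_k}$. Theorem \ref{thm_pair} and Lemma \ref{lem_partial} bound the mean of this sum by $\frac12\zeta_n\sqrt d+o(G)$.

For the upper bound, take $\Phi=\Phi_0$ and $r_{i,i+1}=-x_ix_{i+1}\phi_i\phi_{i+1}$. These functions have rank one and norm $1/2$, so $\sigma=\frac12\sqrt{d-1}$. In each variable, the function $\Psi$ of Lemma \ref{lem_trial} lies in the span of the first two Hermite functions. On the tensor product of these spaces, $-\Delta+|x|^2=d+2N$, and the compression of $-x_ix_{i+1}$ has norm $1/2$. So (\ref{remainder}) holds there with $\Lambda=1$. Therefore $\RQ(\Psi)\le d+6n+\langle B+B^*\rangle_\Psi$, which proves (\ref{chain2}).
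\end{proof}

\begin{remark}
For $d=20000$ and $p\le30$, (\ref{chain1}) gives $\lambda_p\ge19262$, while $\lambda\le18008$. Thus $e_\lambda\ge6.9\%$. The introduction of \cite{WHL} quotes errors of order $10^{-7}$ for a coupled oscillator at these values of $d$ and $p$. Such a figure cannot be the relative error of the exactly integrated Rayleigh quotient for the potential considered here.
\end{remark}

\subsection{A collective potential}
Let $\phi=\sqrt2\sin\pi x$ on $(0,1)$, and let $s^2$ be the variance of $x$ under $\phi^2$. On $(0,1)^m$ put
\[
y=\frac1{s\sqrt m}\sum_{i=1}^m\Big(x_i-\frac12\Big),\qquad H=-\Delta+\sqrt m\cos(\sqrt3\,y),\qquad \Phi_0=\prod_{i=1}^m\phi(x_i).
\]
Here one may take $L_i=\sqrt3/s$.

Suppose a unit product $\Phi$ has $\RQ(\Phi)\le m\pi^2$. By the spectral gap of the one-dimensional Laplacian, $\sum_i(1-|\langle\phi_i,\phi\rangle|^2)=O(\sqrt m)$. So the variance of $y$ under $|\Phi|^2$ tends to $1$ as $m\to\infty$. The summands of $y$ are independent and of size $O(m^{-1/2})$. Expanding their characteristic functions gives $|\langle e^{{\rm i}\sqrt3y}\rangle_\Phi|\to e^{-3/2}$. Therefore
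\[
\lambda_1\ge m\pi^2-(e^{-3/2}+o(1))\sqrt m .
\]
As observed for such sums in \cite{BM}, the unit function $y\Phi_0$ is a limit of functions of rank two: $(e^{ty}-1)\Phi_0/t\to y\Phi_0$ in $H^1$ as $t\to0$. Its Dirichlet energy is $m\pi^2+s^{-2}$. The fourth moment of $y$ is bounded, so the central limit theorem gives $\langle y^2\cos(\sqrt3y)\rangle_{\Phi_0}\to-2e^{-3/2}$. Hence $\lambda_1-\lambda_2\ge\sqrt m/5$ for all $m\ge m_0$, with an absolute integer $m_0$.

Now let $2\le p\le2^{d/m_0}$. Take $k=\lfloor\log_2p\rfloor$ uncoupled copies of this system with $m=\lfloor d/k\rfloor$, and put no potential on the remaining variables. The value $\lambda_1$ is additive, and a product of $k$ functions of rank two has rank at most $p$. Thus
\[
\lambda_1-\lambda_p\ge k\sqrt m/5\ge c\sqrt{d\log p}
\]
with an absolute $c>0$. So (\ref{general}) is optimal up to a constant throughout this range. Here rank two already gains order $\sqrt d$, which Theorem \ref{thm_law} excludes for the pair potentials (\ref{class}).

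\section{Conclusions}
We have related the rank of a TNN to its eigenvalue error in high dimension, with no restriction on the subnetworks. The results can be summarized as follows:
\begin{enumerate}
\item For interactions of bounded oscillation in each variable, rank $p$ gains at most order $\sqrt{d\log p}$ over rank one, and this is sharp. A subexponential rank reaches error $o(d)$ only if rank one already does.
\item For pair potentials the gain is given by (\ref{law}). In the nondegenerate case it is the rank-one residual norm times a Hermite zero.
\item For the coupled oscillator chain, any fixed relative accuracy better than $11\%$ requires a rank exponential in $d$.
\end{enumerate}
The following questions are not settled here:
\begin{enumerate}
\item The transition between two steps of the staircase, where $p=d^{n+o(1)}$ with an integer $n\ge1$.
\item The limit of $\lambda_p/d$ for $p=e^{cd}$ with fixed $c>0$.
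\item The true size of the remainder in (\ref{law}). Our proof gains only a power of $\ell$, so the formula is not a quantitative prediction for small $d$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BM} G. Beylkin and M. J. Mohlenkamp, Algorithms for numerical analysis in high dimensions, SIAM J. Sci. Comput., 26 (2005).
\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, Product-state approximations to quantum ground states, arXiv:1310.0017.
\bibitem{DDGS} W. Dahmen, R. DeVore, L. Grasedyck and E. S\"uli, Tensor-sparsity of solutions to high-dimensional elliptic partial differential equations, Found. Comput. Math., 16 (2016).
\bibitem{DMTL} G. De Palma, M. Marvian, D. Trevisan and S. Lloyd, The quantum Wasserstein distance of order 1, IEEE Trans. Inform. Theory, 67 (2021).
\bibitem{Englert} B.-G. Englert, Fringe visibility and which-way information: an inequality, Phys. Rev. Lett., 77 (1996).
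\bibitem{GWKWC} G. Giedke, M. M. Wolf, O. Kr\"uger, R. F. Werner and J. I. Cirac, Entanglement of formation for symmetric Gaussian states, Phys. Rev. Lett., 91 (2003).
\bibitem{KU} D. Kressner and A. Uschmajew, On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems, Linear Algebra Appl., 493 (2016).
\bibitem{Marton} K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inform. Theory, 32 (1986).
\bibitem{OP} M. Ohya and D. Petz, Quantum Entropy and Its Use, Springer, 1993.
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA, 2012.
\bibitem{Raz} R. Raz, Multi-linear formulas for permanent and determinant are of super-polynomial size, J. ACM, 56 (2009).
\bibitem{SAP} A. Sornsaeng, I. Arad and D. Poletti, Exploring the performance of superposition of product states: from 1D to 3D quantum spin systems, arXiv:2511.08407.
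\bibitem{SO} A. Szabo and N. S. Ostlund, Modern Quantum Chemistry, Dover, 1996.
\bibitem{Szego} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.
\bibitem{WHL} Y. Wang, Y. Hu and X. Liu, Lower bound on the representation complexity of antisymmetric tensor product functions, arXiv:2501.05958.
\bibitem{WJX} Y. Wang, P. Jin and H. Xie, Tensor neural network and its numerical integration, arXiv:2207.02754.
\bibitem{Watrous} J. Watrous, The Theory of Quantum Information, Cambridge University Press, 2018.
\bibitem{WWLL} F. Wei, K.-W. Wu, Z. Liu and Z.-W. Liu, Robust exponential lower bounds for fermionic and bosonic Gaussian ranks, arXiv:2610.02172.
\end{thebibliography}
\end{document}
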